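# Worst-Case $T^{2/3}$ Regret of Proper Learning in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic regret bound of Lale et al. [2020] lets the agent use controllers with twice the $\ell_1$ gain allowed to its comparator. We determine how much of this slack is necessary, for stable systems with Gaussian noise and a fixed positive definite quadratic cost, without assuming persistence of excitation. The agent's realized gain must exceed the comparator's budget by at most $r$, with probability $1-\delta$, where $1/T\le\delta\le1/100$.

Suppose that the agent knows only a sufficiently loose upper bound on the system order. Then, at every system where the budget binds, the optimal regret for $r=0$ is $\Theta(T^{2/3}\log^{1/3}(1/\delta))$. The least slack that permits polylogarithmic regret is $\Theta((\log(1/\delta)/T)^{1/3})$. The lower bound covers all causal agents, and it also holds for an explicit first-order system with known order and unknown noise variances. For minimal single-input single-output systems of known order, closed-loop identification gives $\tilde{\mathcal O}(\sqrt T)$ regret with no slack, provided that the budget binds and the comparator has no zero at a pole of the system.

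## 1 Introduction

A regret bound compares an adaptive controller with a class of fixed controllers. In control, such a class usually expresses a design requirement. The optimal linear quadratic Gaussian (LQG) controller can be arbitrarily fragile [Doyle, 1978]. A budget $\kappa$ on the $\ell_1$ gain from measurement noise to input prevents this, since it guarantees stability under additive plant perturbations of peak-to-peak gain below $1/\kappa$ [Dahleh and Ohta, 1988].

Fast rates for unknown partially observable systems do not hold the agent to its comparator's budget. Simchowitz et al. [2020] obtain $\tilde{\mathcal O}(\sqrt T)$ regret by optimizing over an enlarged class. Lale et al. [2020] obtain $\mathrm{polylog}(T)$ regret under persistence of excitation, and $\tilde{\mathcal O}(T^{2/3})$ without it. They assume $\kappa_{\mathcal M}\ge2\kappa_\psi$, where $\kappa_{\mathcal M}$ is the agent's budget and $\kappa_\psi$ is the comparator's. The agent may thus give up half of the guaranteed robustness margin.

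In this paper, we ask what happens when this slack is removed, so that learning is *proper*. We work with stable systems, Gaussian noise, a fixed quadratic cost and a budget that binds.

- **Lower bound.** Every such system has a nearby twin of larger but bounded order. Any agent that respects the budget on both has regret $\Omega(T^{2/3}\log^{1/3}(1/\delta))$. The same holds for an explicit pair of first-order systems.
- **Matching upper bound.** A simple agent attains this rate. The factor $2$ can be lowered to $1+\Theta((\log(1/\delta)/T)^{1/3})$, and no further, before the regret at these systems becomes polynomial.
- **Exact order.** In the single-input single-output case, knowing the exact order reduces the regret to $\tilde{\mathcal O}(\sqrt T)$, under minimality and a coprimeness condition.

The twin differs from the system by a weak echo of the input. Under the comparator, an echo in the noise cancels it. The two closed loops then have the same stationary law and the same cost, but different gains. To rule out an echo of size $\varepsilon$, the agent must spend about $\varepsilon^{-2}$ on exploration. To tolerate it, the agent must back away from the budget and pay about $T\varepsilon$. These costs balance at $T^{2/3}$.

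## 2 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a signal on $\{1,\dots,T\}$, $\|\cdot\|$ is the Euclidean norm of the stacked vector. For matrix sequences, set
$$\|a\|_1=\sum_i\|a^{[i]}\|,\qquad\langle a,c\rangle=\sum_{i\ge0}\mathrm{Tr}(a^{[i]\top}c^{[i]}),\qquad(a^*)^{[i]}=a^{[-i]\top}.$$
Products of sequences are convolutions, and $\mathrm{dist}$ is distance in $\|\cdot\|_1$. We identify a causal sequence with its power series in the delay $q$. A bold letter denotes the $T\times T$ block Toeplitz matrix of a sequence.

A system $\Theta$ is given by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\tag{1}$$
with $u_t\in\mathbb R^p$, $y_t\in\mathbb R^m$ and spectral radius $\rho(A)<1$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, with $\sigma_w,\sigma_z>0$. Inputs start at $t=1$, and $x_1$ has the stationary law of the uncontrolled system.

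We have $y=b+Gu$. Here $G^{[i]}=CA^{i-1}B$, $i\ge1$, is the Markov operator. The signal $b$ is *Nature's y*, the output under zero input. It is stationary, with autocovariance $\Gamma^{[i]}=\mathbb E\,b_{t+i}b_t^\top$.

An *agent* chooses $u_t$ as an arbitrary measurable function of $y_1,\dots,y_t$ and an independent random seed. It pays $c_t=\zeta_t^\top S\zeta_t$, where $\zeta_t=(y_t,u_t)$ and $S\succ0$ is known.

**Definition 2.1.** For $\rho<1$, the class $\mathcal S(n,\rho,K)$ consists of the systems (1) of order at most $n$ with $\rho(A)\le\rho$ and $\max\{\|G\|_1,\|\Gamma\|_1,\sigma_z^{-2}\}\le K$.

Throughout,
$$\frac1T\le\delta\le\frac1{100},\qquad\varepsilon=\Big(\frac{\log(1/\delta)}T\Big)^{1/3},\qquad H=\lceil\log^2T\rceil .$$
Thus $T\varepsilon=T^{2/3}\log^{1/3}(1/\delta)$. All results are for sufficiently large $T$. Constants, including those in $\lesssim$, may depend on the system, its class, the cost and the comparator set. They do not depend on $T$, $\delta$, the slack or the agent.

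## 3 Linear Controller

A disturbance feedback controller (DFC) is a summable causal sequence $M$ that plays $u=\mathbf Mb$. Its *gain* is $\|M\|_1$. A stabilizing linear dynamical controller (LDC), started from rest, acts as a DFC. The coefficients of this DFC are the closed-loop response from $z$ to $u$.

The average cost $J(M)$ is a strongly convex quadratic on $\ell_2$. Its gradient is $2g(M)$, where
$$g(M)^{[i]}=\mathbb E\,\gamma_tb_{t-i}^\top\quad(i\ge0),\qquad\gamma=\begin{bmatrix}G\\I\end{bmatrix}^*S\begin{bmatrix}I+GM\\M\end{bmatrix}b.\tag{2}$$

Fix $\kappa>0$ and let $\mathcal M=\{M:\|M\|_1\le\kappa\}$. Let $M_\star$ minimize $J$ over $\mathcal M$, and put $g=g(M_\star)$ and $\lambda=\max_{i\ge0}\|g^{[i]}\|_*$. The budget *binds* if $\lambda>0$, that is, if the unconstrained optimum has gain above $\kappa$.

**Lemma 3.1.** *If the budget binds, then $\langle g,M_\star\rangle=-\lambda\kappa$. There is $d\ge1$ such that $M_\star^{[i]}=0$ and $\|g^{[i]}\|_*\le\lambda/2$ for all $i\ge d$.*

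The proof is in Appendix A.1. In particular, $M_\star$ belongs to the set $\mathcal M(H',\kappa)$ of Lale et al. [2020] for every $H'\ge d$.

An adaptive agent is nonlinear and time varying. We measure its gain by correlating its inputs with the measurement noise.

**Definition 3.1.** The *realized response* of a run is
$$R^{[i]}=\frac1{\sigma_z^2T}\sum_{t=i+1}^Tu_tz_{t-i}^\top\quad(0\le i<H),$$
with $R^{[i]}=0$ otherwise. An agent is *$(r,\delta)$-proper* on $\Theta$ if $\mathrm{dist}(R,\mathcal M)\le r$ with probability at least $1-\delta$. For our set $\mathcal M$, this inequality says $\|R\|_1\le\kappa+r$.

This is a weak requirement, because it constrains only a time average over the first $H$ lags. The next lemma relates it to the requirement that every deployed controller meet the budget.

**Lemma 3.2.** *Suppose that an agent changes its controller only at $s$ fixed times. Between changes it runs an LDC, possibly with added independent excitation. Suppose that $\mathbb E\|u_t\|^4\lesssim1$ for all $t$. If $\bar\kappa$ is the largest gain on $\Theta$ of the deployed LDCs, then*
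$$\mathbb E(\|R\|_1-\bar\kappa)_+\lesssim H^{3/2}T^{-1/2}+(s+1)H^2/T.$$

The proof is in Appendix A.2. If $s\le T^{0.6}$ and $\bar\kappa\le\kappa$ with probability $0.995$, such an agent is $(o(T^{-1/3}),1/100)$-proper. Our lower bounds therefore apply to it. Our algorithms satisfy both requirements.

## 4 Regret Analysis

As in Lale et al. [2020], regret compares two runs driven by the same noise:
$$\mathrm{Regret}(T)=\sum_{t=1}^Tc_t-\sum_{t=1}^Tc_t^{M_\star}.$$

### 4.1 Twin Systems

**Definition 4.1.** Let $\Delta$ be strictly causal and exponentially decaying, uniformly in $\varepsilon$. A *twin* of $\Theta$ is a system $\Theta'$ of the form (1), with $\sigma_z'^2\ge\sigma_z^2/2$, such that
$$G'=G-\varepsilon\Delta,\qquad\Gamma'=X\Gamma X^*,\qquad X=I+\varepsilon\Delta M_\star.$$
We write $V=M_\star\Delta M_\star$.

If $u=M_\star b$, then $b+Gu=Xb+G'u$. So the controller that implements $M_\star$ on $\Theta$ has the same stationary input-output law on $\Theta'$. Its response on $\Theta'$, however, is $M_\star X^{-1}=M_\star-\varepsilon V+\mathcal O(\varepsilon^2)$. The following lemma extends this observation to arbitrary agents.

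**Lemma 4.1.** *Let $M_\star$ have finite length, let $\Theta'$ be a twin of $\Theta$, and let $\mathcal C$ be a closed set of sequences. Suppose that an agent has $R\in\mathcal C$ with probability at least $1-\delta$ on each of $\Theta$ and $\Theta'$. Put $v=u-\mathbf M_\star b$. On $\Theta$, with probability at least $2/3$, all of the following hold:*

1. *$R\in\mathcal C$.*
2. *$\mathrm{Regret}(T)\ge c\|v\|^2+2T\langle g,R-M_\star\rangle-o(T\varepsilon)$.*
3. *Either $\|v\|^2>cT\varepsilon$, or $\mathrm{dist}(R-\varepsilon V,\mathcal C)=o(\varepsilon)$.*

*The constant $c>0$ and the error terms do not depend on $\mathcal C$.*

The proof is in Appendix B.1. Item 2 says that an agent can beat the comparator only through its realized linear response, so nonlinear policies offer no way around the budget. Item 3 says that an agent which explores little must meet both systems' constraints in the same run.

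### 4.2 Regret Lower Bound

**Theorem 4.1.** *Suppose that the budget binds for $\Theta$. There are constants $n',K,c>0$ and a twin $\Theta'\in\mathcal S(n',\rho(A),K)$ with the following property. For every $r\ge0$, every agent that is $(r,\delta)$-proper on $\Theta$ and $\Theta'$ satisfies*
$$\mathbb P_\Theta\Big(\mathrm{Regret}(T)\ge c\,T^{2/3}\log^{1/3}(1/\delta)-2\lambda rT\Big)\ge\frac23.\tag{3}$$

The proof is in Appendix B.2. We place the echo at a lag where $M_\star$ vanishes and extra gain is worth at most half its price. The agent may know both systems in advance, and no genericity condition is needed.

This twin has larger order than $\Theta$ and need not be controllable. The next example has neither feature. Both of its systems satisfy Assumptions 2.2 and 2.3 of Lale et al. [2020], with uniform constants. As in that paper, the noise variances are not known exactly.

**Theorem 4.2.** *Let $c_t=y_t^2+(y_t+u_t)^2$ and $\kappa=3/4$. Let $\Theta_\varepsilon$ be the scalar system with*
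$$A=\frac{1+\varepsilon}2,\quad B=1+\varepsilon,\quad C=1,\quad\sigma_z^2=\frac1{1+\varepsilon},\quad\sigma_w^2=\frac94-\frac1{1+\varepsilon}-\frac{1+\varepsilon}4.$$
*On $\Theta=\Theta_0$, the comparator is $u_t=-y_t/2$, and $\lambda=1/4$. Every agent that is $(r,\delta)$-proper on $\Theta_0$ and $\Theta_\varepsilon$ satisfies (3).*

The proof is in Appendix B.3. The feedback $u_t=-y_t/2$ has gain $3/4$ on $\Theta_0$ and gain $3/4+\varepsilon/4$ on $\Theta_\varepsilon$. Its stationary closed-loop law is the same on both.

### 4.3 BackOff

To *deploy* $(\hat M,\hat G)$ on an interval, the agent first plays zero for $H$ steps. It then runs the LDC $u=\hat M(y-\hat Gu)$ from zero internal state.

**Algorithm 1 (BackOff).** The inputs are $T,\delta,r,\kappa$ and a class $\mathcal S=\mathcal S(n,\rho,K)$. Set $N=\lceil T\varepsilon\rceil$.

1. Play zero for $N$ steps. Estimate $\Gamma^{[0]},\dots,\Gamma^{[2n]}$ by sample autocovariances.
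2. Play independent $\mathcal N(0,I)$ inputs for $N$ steps. Estimate $G^{[i]}$, $1\le i\le2n$, by averaging $y_tu_{t-i}^\top$ over these steps.
3. Choose a member $(\hat G,\hat\Gamma)$ of $\mathcal S$ whose largest discrepancy from these estimates is within $1/T$ of the infimum.
4. Let $\hat M$ minimize this model's average cost among DFCs of length $H$ and gain at most $\kappa+r-C_1\varepsilon$.
5. Deploy $(\hat M,\hat G)$ until time $T$.

The constant $C_1$ depends only on $\mathcal S$, $m$, $p$ and $\kappa$.

**Theorem 4.3.** *For $0\le r\le\kappa$, BackOff is $(r,\delta)$-proper on every $\Theta\in\mathcal S$. On the same event of probability $1-\delta$, its LDC has gain at most $\kappa+r$. If the budget binds for $\Theta$, then on this event*
$$\mathrm{Regret}(T)\le C\,T^{2/3}\log^{1/3}(1/\delta)-c\,rT.$$

The proof is in Appendix C.2. At $r=0$ the bound matches (3) in both $T$ and $\delta$. Together the theorems identify the critical slack. The same threshold holds for other comparator sets, with $M_\star$, regret and properness defined from the new set.

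**Corollary 4.1.** *Let $\mathcal M$ be either the gain ball or any compact convex set of DFCs of fixed length. Suppose that $M_\star$ is neither zero nor the unconstrained optimum for $\Theta$. Let $\mathcal S=\mathcal S(n',\rho,K)$, with $\rho\ge\rho(A)$ and with $n',K$ sufficiently large. There are $c,C>0$ such that:*

- *If $r\le c\varepsilon$, every agent that is $(r,\delta)$-proper on $\mathcal S$ has regret at least $cT\varepsilon$ on $\Theta$, with probability at least $2/3$.*
- *If $r\ge C\varepsilon$, some agent that is $(r,\delta)$-proper on $\mathcal S$ has nonpositive regret on $\Theta$, with probability at least $1-\delta$.*

The proof is in Appendix C.3.

### 4.4 Dynamics Learning in Closed Loop

The extra order in Theorem 4.1 cannot be removed in general. If the order is known, the comparator may identify the system by itself. Re-estimating in doubling epochs, as Lale et al. [2020] do, then improves the exponent. Call $\Theta$ *minimal* if $(A,B)$ and $(A,F)$ are controllable and $(A,C)$ is observable, where $F$ is the Kalman predictor gain.

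**Theorem 4.4.** *Let $m=p=1$. There is an agent that is $(0,T^{-2})$-proper on every member of $\mathcal S(n,\rho,K)$, and whose LDCs have gain at most $\kappa$ on the same event. Suppose that $\Theta$ in this class is minimal of order exactly $n$, that the budget binds, and that the polynomials $M_\star(q)$ and $\det(I-qA)$ have no common root. Then, with probability at least $1-T^{-2}$,*
$$\mathrm{Regret}(T)\lesssim\sqrt T\log^4T.$$

The proof is in Appendix C.4. The coprimeness condition holds whenever $M_\star$ has a single nonzero coefficient. At any system covered by this theorem, replacing the exact order by a sufficiently loose upper bound raises the regret of proper learning from $\tilde{\mathcal O}(\sqrt T)$ to $\Omega(T^{2/3})$.

## 5 Related Works

Nature's y and the use of an enlarged controller class come from Simchowitz et al. [2020]. The revised version of Lale et al. [2020] replaces the factor $2$ by an $\ell_1$ expansion of a convex comparator set, which is the form of slack in Corollary 4.1. Our bounds do not contradict their theorem, which uses slack and assumes persistence of excitation. Our comparator has fixed finite order, so it does not excite regressors whose length grows with $T$.

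Without a constraint, the known obstruction has order $\sqrt T$. It was proved for state feedback by Simchowitz and Foster [2020] and Cassel et al. [2020], and for certain partially observed systems by Ziemann and Sandberg [2022]. Liu [2026] classifies LQG rates on compact affinely parameterized families. Larger exponents can occur there when the cost involves the hidden state, but the regret is $\mathcal O(\sqrt T)$ for positive definite output and input weights.

Upper bounds of $\tilde{\mathcal O}(T^{2/3})$ were obtained for robust adaptive control by Dean et al. [2018], and under state and input constraints by Li et al. [2021]. Hutchinson et al. [2026] reach the square-root rate under chance constraints. Those constraints concern observed signals, whereas the observed closed-loop law need not determine a gain. To our knowledge, Theorems 4.1 and 4.2 are the first $T^{2/3}$ regret lower bounds for adaptive LQG control under a gain budget.

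Several ingredients are classical. Trading plant dynamics against noise dynamics under fixed feedback is a basic obstacle in closed-loop identification [Gustavsson et al., 1977]. The balance of $\varepsilon^{-2}$ against $T\varepsilon$ is familiar from partial monitoring [Cesa-Bianchi et al., 2006]. Finite-length optima, as in Lemma 3.1, are known in mixed $\mathcal H_2/\ell_1$ control [Voulgaris, 1995]. BackOff is a standard explore-then-commit scheme with a tightened constraint, and Theorem 4.4 uses instrumental variables [Söderström and Stoica, 1983].

## 6 Conclusion

For stable Gaussian systems with a fixed quadratic cost, holding the agent to a binding gain budget makes $T^{2/3}$ the optimal worst-case regret. When the order is only loosely bounded, this is the rate at every such system, and the critical slack is of order $(\log(1/\delta)/T)^{1/3}$.

Our upper bounds do not cover time-varying costs. For known order, Theorems 4.2 and 4.4 exhibit both behaviors but do not classify all systems. Such a classification, and the corresponding problem for an $\mathcal H_\infty$ budget, are left open.

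## References

A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.

M. A. Dahleh, Y. Ohta. A necessary and sufficient condition for robust BIBO stability. *Systems & Control Letters*, 1988.

S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. *NeurIPS*, 2018.

J. C. Doyle. Guaranteed margins for LQG regulators. *IEEE Transactions on Automatic Control*, 1978.

I. Gustavsson, L. Ljung, T. Söderström. Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*, 1977.

S. Hutchinson, N. Jiang, M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

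S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Logarithmic regret bound in partially observable linear dynamical systems. arXiv:2003.11227, 2020. Numbering refers to the original version.

Y. Li, S. Das, J. Shamma, N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 1996.

M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

T. Söderström, P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

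P. Voulgaris. Optimal $\mathcal H_2/\ell_1$ control via duality theory. *IEEE Transactions on Automatic Control*, 1995.

I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

The ball is closed and convex in $\ell_2$, so $M_\star$ exists and is unique. It is characterized by
$$\langle g,M_\star\rangle=\min_{M\in\mathcal M}\langle g,M\rangle=-\lambda\kappa.\tag{4}$$
Since $\langle g,M_\star\rangle\ge-\sum_i\|g^{[i]}\|_*\|M_\star^{[i]}\|$, equation (4) forces $M_\star^{[i]}=0$ whenever $\|g^{[i]}\|_*<\lambda$. By (2), $g$ is the causal part of a convolution of summable sequences. Hence $g^{[i]}\to0$, which gives $d$. ∎

### A.2 Proof of Lemma 3.2

Let $Q_t$ be the response of the LDC in force at time $t$. Fix $i<H$. Call $t$ regular if the interval $[t-i,t]$ starts after time $1$ and contains no change of controller.

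For regular $t$, the matrix $u_tz_{t-i}^\top-\sigma_z^2Q_t^{[i]}$ has mean zero given the seed and all noises before time $t-i$. Its second moment is bounded. Two such matrices are uncorrelated if their times differ by more than $i$. Their sum therefore has $L^2$ norm $\mathcal O(\sqrt{TH})$.

At most $(s+1)H$ times are irregular, and each contributes $\mathcal O(1)$ in expectation. Divide by $\sigma_z^2T$, sum over $i<H$, and use $\sum_i\|Q_t^{[i]}\|\le\bar\kappa$. ∎

## B Proofs for Regret Lower Bound

### B.1 Proof of Lemma 4.1

Let $\mathbb P$ and $\mathbb P'$ denote the laws under $\Theta$ and $\Theta'$. "Typically" means with $\mathbb P$-probability $1-o(1)$, uniformly over agents. For signals $a,c$, define the sequence
$$[a,c]^{[i]}=T^{-1}\sum_{t>i}a_tc_{t-i}^\top\qquad(0\le i<H).$$
We use two facts:

- By Cauchy–Schwarz, $\|[a,c]\|_1\le H\|a\|\|c\|/T$.
- If $(a,c)$ is centered Gaussian with covariance of bounded spectral norm, each entry of $[a,c]$ has variance $\mathcal O(1/T)$. So $[a,c]$ is typically within $H\log T/\sqrt T=o(\varepsilon)$ of its mean in $\|\cdot\|_1$.

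Since $M_\star$ has finite length, $g$ and all filters below decay exponentially.

**Step 1: the regret inequality.** Let $\alpha=\lambda_{\min}(S)$. Expanding the cost around $u^\star=\mathbf M_\star b$ gives
$$\mathrm{Regret}(T)\ge\alpha\|v\|^2+2\tilde\gamma^\top v,$$
where $\tilde\gamma$ is the signal $\gamma$ of (2) with every filter replaced by its Toeplitz matrix. Define the stationary process
$$\eta_t=\gamma_t-\sigma_z^{-2}\sum_{i\ge0}g^{[i]}z_{t-i}.$$
Then
$$\tilde\gamma^\top v=T\langle g,\sigma_z^{-2}[v,z]\rangle+\eta^\top v+\omega^\top v.\tag{5}$$
The signal $\omega$ collects the two boundary effects and the truncation at lag $H$. It does not depend on the agent, and $\mathbb E\|\omega\|^2\lesssim1$.

We have $\mathbb E\,z_sb_{s'}^\top=\sigma_z^2I\,\mathbb 1\{s=s'\}$. Therefore $\mathbb E\,\eta_tb_{t-i}^\top=g^{[i]}-g^{[i]}=0$ for all $i\ge0$. Let $e$ be the normalized innovations of $b$. Since the spectrum of $b$ is rational and positive definite,
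$$\eta_t=\eta_t^\perp+\sum_{k\ge1}L_ke_{t+k},\qquad\sum_k\|L_k\|<\infty,$$
where $\eta^\perp$ is Gaussian, has bounded spectrum, and is independent of the whole process $b$.

The vector $v_t$ is a function of $b_1,\dots,b_t$ and the seed. Put $Z_0=\eta^{\perp\top}v$ and $Z_k=\sum_tv_t^\top L_ke_{t+k}$. For all real $\theta$,
$$\mathbb E\exp(\theta Z_k-\theta^2s_k^2\|v\|^2/2)\le1.$$
For $k=0$ this holds with a constant $s_0$, by conditioning on $b$ and the seed. For $k\ge1$ it holds with $s_k=\|L_k\|$, by the Gaussian exponential martingale.

Let $s=\sum_ks_k$. Jensen's inequality with weights $s_k/s$ gives the same bound for $\eta^\top v=\sum_kZ_k$, with $s$ in place of $s_k$. Taking $\theta=-\alpha/(4s^2)$ and applying Markov's inequality, we typically have
$$\eta^\top v\ge-\tfrac\alpha8\|v\|^2-\mathcal O(\log T).$$
Young's inequality typically gives the same bound for $\omega^\top v$.

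Finally, $R-\sigma_z^{-2}[v,z]=\sigma_z^{-2}[u^\star,z]$ has mean $(1-i/T)M_\star^{[i]}$ at lag $i$. It is typically within $o(\varepsilon)$ of $M_\star$. Substituting in (5) shows that item 2 typically holds.

**Step 2: the likelihoods.** The *data* are the seed and $y$. Regard $b=y-\mathbf Gu$, $b'=y-\mathbf G'u$ and $v=u-\mathbf M_\star b$ as functions of the data. Then
$$b'=\mathbf X(b+\varepsilon h),\qquad h=\mathbf X^{-1}\boldsymbol\Delta v.$$
Here $\det\mathbf X=1$ and $\|h\|\lesssim\|v\|$, and $h_t$ is determined before $y_t$ is seen.

Set $\tilde{\boldsymbol\Gamma}=\mathbf X^{-1}\boldsymbol\Gamma'\mathbf X^{-\top}$. Under $\mathbb P$, the stationary process $Xb$, restricted to $\{1,\dots,T\}$, equals $\mathbf Xb+\varepsilon\chi$. The term $\chi$ comes from times before $1$ and satisfies $\mathbb E\|\chi\|^2\lesssim1$. Thus $\tilde{\boldsymbol\Gamma}$ is the covariance of $b+\varepsilon\mathbf X^{-1}\chi$. The eigenvalues of $\boldsymbol\Gamma$ lie between positive constants, so
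$$\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F+\|\tilde{\boldsymbol\Gamma}^{-1}-\boldsymbol\Gamma^{-1}\|_F\lesssim\varepsilon.\tag{6}$$

Given the seed, the maps $y\mapsto b$ and $y\mapsto b'$ shift each coordinate by a function of earlier ones, so they preserve Lebesgue measure. Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The densities of $y$ under $\mathbb P$ and $\mathbb P'$ are then $\varphi_{\boldsymbol\Gamma}(b)$ and $\varphi_{\tilde{\boldsymbol\Gamma}}(b+\varepsilon h)$.

Let $N=c_1T\varepsilon$, with $c_1$ small. Define a stopped agent that sets $v_t=0$ from the first time at which $\sum_{s\le t}\|v_s\|^2$ would exceed $N$. The divergence between its two data laws is
$$\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Gamma)\,\|\,\mathcal N(0,\tilde{\boldsymbol\Gamma})\big)+\varepsilon\,\mathbb E\,h^\top\tilde{\boldsymbol\Gamma}^{-1}b+\tfrac{\varepsilon^2}2\mathbb E\,h^\top\tilde{\boldsymbol\Gamma}^{-1}h.$$
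Factor $\boldsymbol\Gamma^{-1}=P^\top P$ with $P$ block lower triangular. Then $Pb$ is an innovation sequence and $Ph$ is predictable, so $\mathbb E\,h^\top\boldsymbol\Gamma^{-1}b=0$. By (6), the three terms are $\mathcal O(\varepsilon^2)$, $\mathcal O(\varepsilon^2\sqrt N)$ and $\mathcal O(\varepsilon^2N)$. Since $\varepsilon^2N=c_1\log(1/\delta)$, we can fix $c_1$ so that the divergence is at most $\log(1/\delta)/20$.

**Step 3: the response is nearly a function of the data.** Put $f=\boldsymbol\Gamma^{-1}b$ and $f'=\boldsymbol\Gamma'^{-1}b'$. Under $\mathbb P$, given the data, $z$ is Gaussian with mean $\sigma_z^2f$ and covariance at most $\sigma_z^2I$. Hence
$$\mathbb E\big(\|R-[u,f]\|_1\mid\text{data}\big)\lesssim H\|u\|/T.\tag{7}$$
The same holds under $\mathbb P'$ with $f'$ in place of $f$.

Choose $C_2$ so that $\|b\|^2\le C_2T$ typically. Define the data event
$$\mathcal B=\Big\{\|v\|^2\le N,\ \ \|b\|^2\le C_2T,\ \ \mathrm{dist}([u,f'],\mathcal C)>H\log T/\sqrt T\Big\}.$$
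On $\mathcal B$ we have $\|u\|\lesssim\sqrt T$. By (7) under $\mathbb P'$, the conditional probability that $R\notin\mathcal C$ is then at least $1/2$. Thus $\mathbb P'(\mathcal B)\le2\delta$.

On $\mathcal B$, the original and stopped agents act identically, so their data densities agree there. Lemma D.3 and Step 2 give
$$\mathbb P(\mathcal B)\le\frac{\log(1/\delta)/20+\log2}{\log(1/(2\delta))}\le\frac14.$$

**Step 4: comparing the two responses.** We have
$$f'=\mathbf X^{-\top}\tilde{\boldsymbol\Gamma}^{-1}(b+\varepsilon h)=f-\varepsilon(\boldsymbol\Delta\mathbf M_\star)^\top f+\nu,$$
where
$$\|\nu\|\lesssim\varepsilon^2\|b\|+\varepsilon\|v\|+\|(\tilde{\boldsymbol\Gamma}^{-1}-\boldsymbol\Gamma^{-1})b\|.$$
By (6), the last term is typically at most $\varepsilon\log T$. So typically, whenever $\|v\|^2\le N$,
$$[u,f']=[u,f]-\varepsilon[u^\star,(\boldsymbol\Delta\mathbf M_\star)^\top f]+\mathcal O(H\varepsilon^{3/2})$$
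in $\|\cdot\|_1$. Since $\mathbb E\,u^\star f^\top=\mathbf M_\star$, the last bracket has mean $(1-i/T)V^{[i]}$ at lag $i$. It is typically within $o(1)$ of $V$. Together with (7), this shows that typically, whenever $\|v\|^2\le N$,
$$\|[u,f']-(R-\varepsilon V)\|_1=o(\varepsilon).$$
Outside $\mathcal B$, item 3 follows. All three items hold with probability at least $1-\delta-1/4-o(1)\ge2/3$. ∎

### B.2 Proof of Theorem 4.1

Take $d$ from Lemma 3.1, and let $E$ be the first nonzero coefficient of $M_\star$. Set $\Delta=E^\top q^d$. Then $V$ is supported on lags at least $d$. It is nonzero, because its first coefficient is $EE^\top E$.

**The twin has the form (1).** Put $\sigma_z'^2=(1-\sqrt\varepsilon)\sigma_z^2$. The spectrum of $Xb$ is at least $(1-\mathcal O(\varepsilon))\sigma_z^2I$, so it strictly exceeds $\sigma_z'^2I$.

Both $X$ and $\Delta$ have fixed finite length. Stacking copies of the state of $\Theta$ with delay lines therefore gives a pair $(A_0,C_0)$, of dimension independent of $\varepsilon$, with three properties:

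- Every eigenvalue of $A_0$ is zero or an eigenvalue of $A$.
- For some $B_0,D_0$, we have $G'^{[1]}=D_0$ and $G'^{[i+2]}=C_0A_0^iB_0$ for $i\ge0$.
- The spectrum of $Xb$, minus $\sigma_z'^2I$, equals $\Psi W_0\Psi^*$ for a symmetric $W_0$, with $\Psi$ as in Theorem D.2.

Theorem D.2 lets us replace $W_0$ by some $W\succ0$. Consider
$$x_{t+1}=A_0x_t+B_0u_t+w_t^{(1)},\qquad s_{t+1}=C_0x_t+D_0u_t+w_t^{(2)},\qquad y_t=s_t+z_t,$$
with $(w^{(1)}_t,w^{(2)}_t)\sim\mathcal N(0,W)$ and $z_t\sim\mathcal N(0,\sigma_z'^2I)$. This system has Markov operator $G'$ and autocovariance $\Gamma'$. Multiplying the state $(x,s)$ by $\sigma_wW^{-1/2}$ puts it in the form (1). It belongs to $\mathcal S(n',\rho(A),K)$ for constants $n',K$.

**The regret.** Apply Lemma 4.1 with $\mathcal C=\{M:\|M\|_1\le\kappa+r\}$. Item 1 and (4) give $\langle g,R-M_\star\rangle\ge-\lambda r$. If $\|v\|^2>cT\varepsilon$, item 2 now gives the bound in (3).

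Otherwise, let $a_0=\sum_{i<d}\|R^{[i]}\|$ and $a_1=\sum_{i\ge d}\|R^{[i]}\|$. Items 1 and 3 imply
$$a_0+a_1\le\kappa+r,\qquad a_0+\varepsilon\|V\|_1-a_1\le\kappa+r+o(\varepsilon).$$
Adding these with weights $3/4$ and $1/4$ gives $a_0+a_1/2\le\kappa+r-\varepsilon\|V\|_1/4+o(\varepsilon)$. By Lemma 3.1,
$$\langle g,R-M_\star\rangle\ge\lambda\kappa-\lambda(a_0+a_1/2)\ge\tfrac14\lambda\varepsilon\|V\|_1-\lambda r-o(\varepsilon).$$
Item 2 again gives the bound in (3). ∎

### B.3 Proof of Theorem 4.2

Put $a=1-q/2$ and $a'=1-(1+\varepsilon)q/2$. For $\Theta_0$,
$$G=q/a,\qquad\Gamma^{[0]}=7/3,\qquad\Gamma^{[i]}=\tfrac43\,2^{-|i|}\quad(i\ne0).$$
The feedback $u_t=-y_t/2$ gives $y=ab$. It is the DFC $M=-a/2=-1/2+q/4$, whose gain is $3/4$.

For this DFC, (2) reads $\gamma_t=\frac12y_t+\frac32\sum_{j\ge1}2^{1-j}y_{t+j}$. The covariance $\mathbb E\,y_{t+j}b_t$ equals $2$ for $j=0$, equals $-1/2$ for $j=1$, and vanishes for $j\ge2$. Hence
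$$g(M)=(1/4,\,-1/4,\,0,\dots),\qquad\langle g(M),M\rangle=-3/16=-\kappa/4.$$
By (4), $M=M_\star$ and $\lambda=1/4$.

Take $\Delta=-q/(aa')$. Then $G-\varepsilon\Delta=(1+\varepsilon)q/a'$, which is the Markov operator of $\Theta_\varepsilon$, and $X=a/a'$. Let $b'$ be Nature's y of $\Theta_\varepsilon$. Both $ab$ and $a'b'$ are first-order moving averages with variance $9/4$ and lag-one covariance $-1/2$. So $\Gamma'=X\Gamma X^*$, and $\Theta_\varepsilon$ is a twin.

Here $V=-qa/(4a')$, so $\langle g,V\rangle=1/16$. Apply Lemma 4.1 with the same $\mathcal C$ as in Appendix B.2. The case $\|v\|^2>cT\varepsilon$ is unchanged. In the other case, $\|R-\varepsilon V\|_1\le\kappa+r+o(\varepsilon)$, and therefore
$$\langle g,R-M_\star\rangle\ge\varepsilon/16-\lambda r-o(\varepsilon).$$
Item 2 completes the proof. ∎

## C Proofs for Regret Upper Bound

Constants in the estimation and gain bounds of this appendix are uniform over $\mathcal S=\mathcal S(n,\rho,K)$.

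### C.1 Model Fitting and Deployment

**Lemma C.1.** *On $\mathcal S$, the sequences $G$ and $\Gamma$ decay exponentially, uniformly over the class. Any two members satisfy*
$$\|G-\hat G\|_1+\|\Gamma-\hat\Gamma\|_1\lesssim\max_{0\le i\le2n}\big(\|G^{[i]}-\hat G^{[i]}\|+\|\Gamma^{[i]}-\hat\Gamma^{[i]}\|\big).$$

*Proof.* By Cayley–Hamilton, each of these sequences and differences satisfies, at positive lags, a linear recurrence of order $2n$ whose characteristic roots have modulus at most $\rho$. The corresponding companion matrices form a compact set. By Cauchy's formula on the circle of radius $(1+\rho)/2$, their powers decay uniformly exponentially. Each sequence is therefore controlled by its first $2n$ terms. ∎

Let $d_1,\dots,d_T$ be independent $\mathcal N(0,I)$ vectors that supply the exploratory inputs, and set $\xi_t=(b_t,z_t,d_t)$. By Theorem D.1 and a union bound, the following event $\mathcal E$ has probability at least $1-T^{-2}$. For all windows contained in $\{1,\dots,T\}$,
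$$\Big\|\sum_{j=0}^{k-1}\big(\xi_{s+j}\xi_{s'+j}^\top-\mathbb E\,\xi_{s+j}\xi_{s'+j}^\top\big)\Big\|\lesssim\sqrt k\log T.\tag{8}$$

**Lemma C.2.** *Work on $\mathcal E$. Deploy $(\hat M,\hat G)$ on an interval of length $k$, after inputs of norm at most $T$. Suppose that $\hat G$ comes from $\mathcal S$, that $\hat M$ has length $H$ and bounded gain, and that $\|G-\hat G\|_1=o(1)$. The pair may depend on the data. Then the LDC has response*
$$Q=(I-\hat M(G-\hat G))^{-1}\hat M,\qquad\|Q-\hat M\|_1\lesssim\|G-\hat G\|_1,$$
*and its inputs are $\mathcal O(\sqrt{\log T})$. On the interval, the sums of second-order products of $(y,u,z)$ at lags up to $H$ equal $k$ times their stationary values under $Q$, up to $\mathcal O(\sqrt k\log T+H\log T)$.*

*Proof.* After the idle steps, earlier inputs contribute at most $T^{-10}$ to each output. Up to this term, $y-\hat Gu=b+(G-\hat G)u$. A Neumann series gives $Q$ and the bound on $Q-\hat M$. The input bound follows from (8) with $k=1$.

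The first moment $\mu(a)=\sum_ii\|a^{[i]}\|$ satisfies $\mu(ac)\le\mu(a)\|c\|_1+\|a\|_1\mu(c)$. So the Neumann series also gives $\mu(Q)+\mu(GQ)\lesssim H$.

Expand each sum of products in the coefficients of $Q$ and $I+GQ$. Each pair of coefficients multiplies a window sum covered by (8). Summability of the coefficients gives the error $\mathcal O(\sqrt k\log T)$. The shortening of the windows costs $\mathcal O(H)$ by the first moment bound, and the idle steps cost $\mathcal O(H\log T)$. The argument is deterministic on $\mathcal E$, so dependence on the data is harmless. ∎

The same expansion shows that the comparator's total cost is $TJ(M_\star)+\mathcal O(\sqrt T\log T)$ on $\mathcal E$.

### C.2 Proof of Theorem 4.3

By Theorem D.1, with probability $1-\delta/2$ all estimates in steps 1 and 2 have error $\mathcal O(\sqrt{\log(1/\delta)/N})=\mathcal O(\varepsilon)$. Intersect this event with $\mathcal E$. Lemma C.1 gives $\|G-\hat G\|_1+\|\Gamma-\hat\Gamma\|_1\lesssim\varepsilon$.

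By (8), the first $2N$ steps cost $\mathcal O(N)$ and contribute $\mathcal O(\log T/\sqrt T)$ to each $R^{[i]}$. By Lemma C.2,
$$R^{[i]}=(1-2N/T)Q^{[i]}+\mathcal O(\log T/\sqrt T)\qquad(i<H).$$
Hence
$$\|Q-\hat M\|_1+\|R-\hat M\|_1\le C_1\varepsilon.\tag{9}$$
The constant uses only $\|\hat M\|_1\le2\kappa$, so it can be taken as the constant in step 4. Both gain bounds follow.

On DFCs of bounded gain, $J$ is Lipschitz in $(M,G,\Gamma)$ with respect to $\|\cdot\|_1$. Thus $J(Q)\le J(M)+\mathcal O(\varepsilon)$ for every $M$ that is feasible in step 4.

If the budget binds, take $M=(1+s)M_\star$ with $s=(c_2r-C_1\varepsilon)/\kappa$ and a small constant $c_2\le1$. This DFC is feasible, and (4) gives
$$J(M)-J(M_\star)=-2\lambda\kappa s+\mathcal O(s^2)\le C\varepsilon-cr.$$
Finally,
$$\mathrm{Regret}(T)\le T\big(J(Q)-J(M_\star)\big)+\mathcal O(N+\sqrt T\log T)\le CT\varepsilon-crT.\qquad∎$$

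### C.3 Proof of Corollary 4.1

For the ball, combine Theorems 4.1 and 4.3. Now let $\mathcal M$ be a compact convex set of DFCs of length $d$.

For the lower bound, use the twin of Appendix B.2 with this $d$. Apply Lemma 4.1 with $\mathcal C=\{M:\mathrm{dist}(M,\mathcal M)\le r\}$. Comparing lags at least $d$, the second alternative of item 3 would give $\varepsilon\|V\|_1\le2r+o(\varepsilon)$. This is impossible when $r\le\varepsilon\|V\|_1/3$, so $\|v\|^2>cT\varepsilon$. Optimality of $M_\star$ gives $\langle g,R-M_\star\rangle\ge-\lambda r$. Item 2 proves the claim when $r/\varepsilon$ is small enough.

For the upper bound, it suffices to treat $r=C\varepsilon$. In step 4, minimize over the DFCs of length $H$ within distance $s=r-C_1\varepsilon$ of $\mathcal M$. Properness follows from (9). Perturbing $M_\star$ at a lag where $\|g^{[i]}\|_*=\lambda>0$ gives a feasible DFC of cost $J(M_\star)-2\lambda s+\mathcal O(s^2)$. For large $C$, this saving outweighs the $\mathcal O(T\varepsilon)$ terms of Appendix C.2. ∎

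### C.4 Proof of Theorem 4.4

For a member of the class, put $a=\det(I-qA)$ and $\beta=aG$. These are polynomials of degree at most $n$, with $a(0)=1$ and $\beta(0)=0$. The residual $ay-\beta u=ab$ is a moving average of order $n$ in the noises. Under any DFC, therefore,
$$\mathbb E\big[(ay-\beta u)_t\,\zeta_{t-j}\big]=0\qquad(j>n).\tag{10}$$
These are linear equations in the $2n$ free coefficients of $(a,\beta)$.

**The agent.** Run steps 1–3 of BackOff with $N=\lceil\sqrt T\rceil$, and set $k=N$. Then use epochs of lengths $2N,4N,\dots$. In each epoch:

1. Put $\tau=\log^4T/\sqrt k$. Deploy the current model with its best DFC of length $H$ and gain at most $\kappa-2\tau$.
2. At the end of the epoch, form the sample version of (10) for $n<j\le H$.
3. If its coefficient matrix has least singular value below $1/\log T$, keep the model and $k$.
4. Otherwise, solve for $(a,\beta)$ by least squares, and estimate the residual autocovariances at lags $0,\dots,n$. Choose a member of $\mathcal S$ that best fits these quantities, up to $1/T$. Set $k$ to the length of this epoch.

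**Properness.** Work on $\mathcal E$. We show by induction that
$$\|G-\hat G\|_1+\|\Gamma-\hat\Gamma\|_1\lesssim\log^3T/\sqrt k.\tag{11}$$
This holds initially by (8) and Lemma C.1. After an accepted epoch, Lemma C.2 shows that the true coefficients satisfy each of the $\mathcal O(H)$ sample equations up to $\mathcal O(\log T/\sqrt k)$. The least squares error is thus $\mathcal O(\sqrt H\log^2T/\sqrt k)$. The residual autocovariances have the same accuracy.

Since $\|1/a\|_1\le(1-\rho)^{-n}$ on the class, $G=\beta/a$ and $\Gamma=(a\Gamma a^*)/(aa^*)$ are Lipschitz functions of the fitted quantities. This proves (11).

Every deployed response $Q$ consequently has gain at most $\kappa-\tau\le\kappa-\log^4T/\sqrt T$. Summing Lemma C.2 over the epochs gives
$$\|R\|_1\le\kappa-\log^4T/\sqrt T+\mathcal O(H\log T/\sqrt T)\le\kappa.$$

**Every epoch is accepted.** Now assume the hypotheses on $\Theta$. The range of $F$ lies in that of $A$, so controllability of $(A,F)$ makes $A$ invertible. Hence $\deg a=n$. Write $b=(\phi/a)e$, where $e$ is the innovation process and $\phi=\det(I-q(A-FC))$. By minimality, $a$ is coprime to $\beta$ and to $\phi$.

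We claim that (10) has full column rank under $M_\star$. Let $(\tilde a,\tilde\beta)$ be a null vector. These polynomials have degree at most $n$ and zero constant term. The past of $\zeta$ spans the past of $e$, so $(\tilde ay-\tilde\beta u)_t$ is uncorrelated with $e_{t-j}$ for all $j>n$. Its transfer function from $e$,
$$\frac{\big(\tilde a(a+\beta M_\star)-\tilde\beta aM_\star\big)\phi}{a^2},$$
is therefore a polynomial.

Since $a$ is coprime to $\phi$, $\beta$ and $M_\star$, it divides $\tilde a$. The degree and the constant term force $\tilde a=0$. Then $a$ divides $\tilde\beta$, so $\tilde\beta=0$ as well. This proves the claim.

Some fixed finite set of rows thus has full column rank. Its entries are continuous in the deployed response $Q\in\ell_2$. As in Appendix C.2, $J(Q)-J(M_\star)\lesssim\tau$. Since $Q\in\mathcal M$, strong convexity gives $\langle Q-M_\star,Q-M_\star\rangle\lesssim\tau=o(1)$. By Lemma C.2, the least singular value of the sample matrix is bounded below by a constant. Every completed epoch is therefore accepted.

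An epoch of length at most $2k$ then adds $\mathcal O(k\tau)=\mathcal O(\sqrt k\log^4T)$ to the regret. The initial phase adds $\mathcal O(\sqrt T)$. Summing over the doubling epochs proves the bound. ∎

## D Technical Lemmas and Theorems

**Theorem D.1** (Hanson–Wright [Rudelson and Vershynin, 2013]). *Let $\xi\sim\mathcal N(0,\Sigma)$, let $P$ be a square matrix, and let $s>0$. With probability at least $1-2e^{-s}$,*
$$|\xi^\top P\xi-\mathbb E\,\xi^\top P\xi|\le C\|\Sigma\|\big(\|P\|_F\sqrt s+\|P\|s\big),$$
*where $C$ is universal.*

**Theorem D.2** (Strict Kalman–Yakubovich–Popov lemma, transposed form [Rantzer, 1996]). *Let $\rho(A_0)<1$ and $\Psi(z)=[\,C_0(zI-A_0)^{-1}\ \ I\,]$. Suppose that $W_0$ is symmetric and $\Psi W_0\Psi^*\succ0$ on the unit circle. Then there is a symmetric $P$ such that*
$$W=W_0+\begin{bmatrix}P-A_0PA_0^\top&-A_0PC_0^\top\\-C_0PA_0^\top&-C_0PC_0^\top\end{bmatrix}\succ0.$$
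*Moreover, $\Psi W\Psi^*=\Psi W_0\Psi^*$ on the unit circle. No observability assumption is needed.*

**Lemma D.3** (Change of measure). *For probability measures $\mathbb P,\mathbb P'$ and any event $\mathcal B$,*
$$\mathbb P(\mathcal B)\log\frac1{\mathbb P'(\mathcal B)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2.$$

This is the data processing inequality for the indicator of $\mathcal B$, with the binary entropy bounded by $\log2$.
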